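# Fundraising in Thin Markets: The Loss from Deadlines Is Set by Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all-or-nothing crowdfunding as modeled by Aminian and Niazadeh (2026). Projects and donors arrive at known Poisson rates, each project needs a random number of gifts before a hard deadline, gift sizes do not depend on the donor, and the platform chooses what each donor sees. Their policy approaches the fluid optimum when every project type is *thick*, meaning that many copies of it are live at once. We show that thickness can be dispensed with on both sides of the market.

What matters is the slack of the fluid plan. Its *supply slack* is $s$ if no project needs gifts, on average, from more than a $1/s$ fraction of the donors of any type who arrive before its deadline. Its *attraction slack* $s'$ is the same quantity with each donor weighted by her worst-case odds of choosing the project over leaving. We give an online policy under which every admitted project, after a warm-up, completes its planned course on time with probability at least
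$$1-C\Big(\frac1s+\frac{\log(2+s')}{s'}\Big).$$
The constant $C$ is large but absolute. It does not depend on the number of types, the arrival rates, the compatibility network, or the spread of goals and deadlines.

For all $s\ge1$ and $s'\ge2$, the bound is tight up to the constant, even for a platform that knows all arrivals in advance. In the large-market regime of Aminian and Niazadeh, with scale $\kappa$, our policy is $1-O(1/\kappa)$-competitive, which closes the polylogarithmic gap they leave open. When donors choose among individual projects by logit, a logarithm is unavoidable.

**Key words:** crowdfunding platforms; thin markets; dynamic matching; assortment optimization; deadline scheduling; fluid approximation

## 1. Introduction

A classroom request on DonorsChoose is paid only if it reaches its goal in time. Gifts that are spread over too many requests therefore accomplish nothing, and the platform has to coordinate its donors through what it shows them. Aminian and Niazadeh (2026), henceforth AN, formalize this problem. They solve a fluid program, reserve a stream of gifts for each project type, and share that stream among the type's active projects. When all arrival rates grow by a factor $\kappa$, their policy loses a $\tilde O(1/\kappa)$ fraction of the fluid value, and they show that a loss of $\Omega(1/\kappa)$ can be unavoidable.

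This guarantee rests on projects being interchangeable in large numbers. Their calibration groups 131,304 projects into 42 types. A donor, however, may care about one town, one subject or one book. As the types are refined to record such things, each type becomes rare. Its reserved stream then delivers almost no gifts within a deadline, and the policy funds almost nothing. Yet describing the market more accurately has not removed a single donor. This raises three questions:

- *Can a platform approach the fluid plan when nearly every project and donor is one of a kind?*
- *If so, which quantity replaces market size, and what is the best possible loss in terms of it?*
- *Does the logarithm in the known guarantee come from the policy or from the problem?*

### 1.1. Challenges

In a thin market, a project draws a little from each of many donor types, and it shares each of them with a different set of competitors. A bound that adds up the congestion at these types deteriorates with their number.

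One could let each donor type run its own queue. But a project stops needing gifts at a random time, so the types that serve it early do more than their planned share. Congestion then travels through the network. Serving each project at a fixed rate avoids this, but leaves fluctuations of order $1/\sqrt s$ in each donor type's load.

To reach $1/s$, we must cancel those fluctuations by shifting demand in time. The projects that do the shifting have unknown remaining needs and deadlines on arbitrarily many scales. Moreover, none can be hurried much, because donors may decline what they are shown.

### 1.2. Contributions and Results

Write $\varepsilon=1/s+\log(2+s')/s'$, with the slacks of Definition 2.

(i) **A guarantee without thickness (Theorem 1).** For any market and any fluid plan, our policy, Curate-Smooth, disrupts an admitted project with probability at most $C\varepsilon$. Donor choice may depend on each project's progress and age, and it enters the bound only through the odds of Definition 1. If progress never increases the expected number of gifts still needed, the policy earns a $1-C\varepsilon$ fraction of the best plan with the given slacks (Corollary 1).

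(ii) **A matching impossibility (Theorem 2).** For all $s\ge1$ and $s'\ge2$, there is a market with these slacks in which every policy loses at least $\varepsilon/34$. The logarithm is caused by the donors' option to leave. It is absent in AN's large-market regime, where we obtain $1-O(1/\kappa)$ (Corollary 3).

(iii) **Time substitutes for foresight (Corollary 2).** Assume logit choice and the condition on progress in (i). Suppose a clairvoyant platform can fund a constant fraction of every type. Then an online platform with $r$ times longer deadlines achieves the same fractions up to a factor $1-O(\log r/r)$, on every compatibility network.

(iv) **Some condition on choice is needed (Proposition 2).** Under general ranking-based choice, a plan may display each project for an arbitrarily small part of its life and still be worth arbitrarily more than any policy.

To our knowledge, Theorem 1 is the first guarantee for this problem that tends to one uniformly in the number of types. Section EC.1 compares it with results in dynamic matching and scheduling.

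### 1.3. Sketch of the techniques

Curate-Smooth has three modules.

*Pacing* gives each project an account with each donor type. The project's request is its expected remaining need, divided by its total balance, times the speed at which the account is drawn down. A denied request is paid for by closing the project at a matching hazard rate. This makes need per unit of balance a martingale, in whatever order the accounts are drawn. Each donor type then sees its planned load plus martingale noise, regardless of congestion elsewhere.

*Smoothing* cancels the noise. Over a horizon $L$, the projects can postpone a certain load $\Gamma(L)$, while the noise averaged over that horizon has size about $\sqrt{\varepsilon\Gamma(L)}$. The first exceeds the second until both fall to $\varepsilon$. We split the noise into bands, one for each doubling of $\Gamma$, and store each band in the projects' accounts. The errors form a geometric series with sum $O(\varepsilon)$.

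*Display* turns the smoothed requests into assortments by a fixed-point argument.

**Roadmap.** Section 2 gives the model and Section 3 defines plans and slack. Section 4 builds the policy and states the results, and Section 5 concludes. Related work is in Section EC.1 and the proofs are in Section EC.2.

## 2. Model

### 2.1. Primitives

**Projects and donors.** There are finitely many project types $j$ and donor types $i$, with no restriction on how many. They arrive in independent Poisson streams of known rates $\lambda_j$ and $\mu_i$. A type-$j$ project has an integer goal $G_j$, a deadline $D_j$ measured from its arrival, and a value $w_j\ge0$. The value is earned only if the goal is reached by the deadline.

**Payments.** As in AN, a gift to a type-$j$ project at funding level $g<G_j$ is a positive integer drawn from a distribution $q_{j,g}$, regardless of who gives it.

**Choice.** A type-$i$ donor who is shown a set $A$ of live projects gives to $\ell\in A$ with probability $\varphi_i(\ell\mid A)$ and leaves with the remaining probability $\varphi_i(\varnothing\mid A)$. These known probabilities may depend on the types, levels and ages of the projects in $A$.

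**Definition 1 (Odds).** The *odds* $v_{ij}\in[0,\infty]$ are the largest number such that
$$\varphi_i(\ell\mid A)\ \ge\ v_{ij}\,\varphi_i(\varnothing\mid A)$$
for every $A$ and every type-$j$ project $\ell\in A$. We read $\infty\cdot0$ as $0$.

Under logit choice among individual projects, $v_{ij}$ is the least weight that a type-$j$ project can have. Under a mixture of logits it is at least the smallest such weight across the components. If a donor always gives when shown a type she finds acceptable, the odds of those types are infinite. AN's logit, in which all projects of a type split one weight, has zero odds; Corollary 3 treats their model separately.

### 2.2. Policies and objective

A policy admits projects, withdraws them, and chooses each donor's assortment. An *online* policy uses only the past. A *clairvoyant* policy also knows all arrival times and types, but not future choices or payments. The objective is the long-run expected value earned per unit time. Throughout, $C$ denotes an absolute constant that may change from line to line.

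## 3. The fluid plan and its slack

### 3.1. The fluid relaxation

Let $m_j(g)\ge0$ be the rate of gifts to type-$j$ projects at level $g$. Let $x_{ij}\ge0$ be the rate of gifts from type $i$ to type $j$, fixed at zero if $i$ never chooses $j$. Put
$$\Pi_j(0)=\lambda_j,\qquad \Pi_j(g)=\sum_{g'<g}m_j(g')\,q_{j,g'}(g-g'),\qquad \rho_j=\frac1{\lambda_j}\sum_g m_j(g)\sum_{p\ge G_j-g}q_{j,g}(p).$$
The fluid program is
$$\max\ \sum_j w_j\lambda_j\rho_j\quad\text{s.t.}\quad m_j(g)\le\Pi_j(g),\qquad \sum_g m_j(g)=\sum_i x_{ij},\qquad \sum_j x_{ij}\le\mu_i. \tag{P}$$

The project constraints are AN's, and the proof of their Proposition 1 shows that the expected rates of every clairvoyant policy satisfy them. The last constraint says that a donor gives at most once. Hence (P) bounds every policy.

A *plan* is any feasible solution. Our guarantee holds for every plan and every type, so it also covers plans that are subject to fairness floors on $\rho_j$.

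A plan defines AN's *survival chain*: a project that reaches level $g$ stays active with probability $c_j(g)=m_j(g)/\Pi_j(g)$ and is dropped otherwise. We ignore types with $c_j(0)=0$. Let $R_j(g)$ be the expected number of further gifts taken by a project that is active at level $g$. By Lemma 3 of AN, the chain succeeds with probability $\rho_j$, and
$$\sum_i x_{ij}=\lambda_jc_j(0)R_j(0). \tag{1}$$

### 3.2. Slack

Let $\omega_{ij}=x_{ij}/\sum_{i'}x_{i'j}$, and let $\hat R_j\le G_j$ be the largest $R_j(g)$ over the levels with $m_j(g)>0$.

**Definition 2 (Slack).** Put $a_{ij}=\omega_{ij}\hat R_j/(\mu_iD_j)$. Taking minima over the pairs with $x_{ij}>0$, the plan's *supply slack* and *attraction slack* are
$$s=\min\frac1{a_{ij}},\qquad s'=\min\frac{v_{ij}}{a_{ij}}.$$
We set $\varepsilon(s,s')=1/s+\log(2+s')/s'$, where the second term is zero if $s'=\infty$ and infinite if $s'=0$.

The numerator of $a_{ij}$ counts the gifts that one project expects from type $i$. The denominator counts the type-$i$ donors who arrive during its life. Splitting a project type or a donor type into identical subtypes changes neither slack.

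**Example 1 (A thin market with large slack).** Connect donor types to project types by any $d$-regular bipartite graph, with odds $1$ on its edges. Every project needs $R$ gifts within time $D$, and $\mu_i=\mu=R\lambda_j$. The plan that funds everything and uses all edges equally has $s=s'=d\mu D/R$.

Now hold $s$ and $R$ fixed and let $d\to\infty$. Then $\lambda_jD=s/d$ and $\mu_iD=sR/d$ both vanish. A project almost never overlaps with another of its type, and almost never meets two donors of the same type. If the graph has no four-cycles, no two project types share more than one donor type, so there are no similar types to merge.

Say that *progress never hurts* if, for a project that is never dropped, the expected number of gifts still needed is largest at level $0$. Call that number $R_j$. The condition holds, for instance, when gift sizes do not depend on the level. A plan is *committed* if it drops projects only on arrival.

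**Lemma 1 (Committed plans).** *If progress never hurts, every plan can be replaced by a committed plan with the same $\rho_j$ and no larger $x_{ij}$. The committed plans with slacks at least $s$ and $s'$ are the nonnegative solutions of*
$$\rho_j\le1,\qquad \sum_ix_{ij}=\lambda_j\rho_jR_j,\qquad \sum_jx_{ij}\le\mu_i,\qquad x_{ij}\le\lambda_j\rho_j\mu_iD_j\min\Big\{\frac1s,\frac{v_{ij}}{s'}\Big\}. \tag{2}$$

The best such plan is therefore found by a linear program. We denote its value by $\mathrm{OPT}(s,s')$.

## 4. The online algorithm

Fix a plan and let $\varepsilon=\varepsilon(s,s')$. We assume $\varepsilon\le1/200$, since Theorem 1 is otherwise trivial for $C\ge200$. Put $H=4\log(1/\varepsilon)\ge20$ and $\alpha_{ij}=\omega_{ij}/\mu_i$. If $s'<\infty$, then $\log(1/\varepsilon)\le\log(2+s')\le\varepsilon s'$. So in all cases
$$a_{ij}\le\varepsilon,\qquad Ha_{ij}\le4\varepsilon v_{ij}. \tag{3}$$

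We write $U_d$ for the uniform density on $[0,d)$, $e_L$ for the exponential density with mean $L$, and $e_0$ for the unit mass at $0$. The symbol $*$ denotes convolution in time, and all processes vanish before time $0$.

### 4.1. Pacing

**Labels.** An admitted type-$j$ project receives a label $\ell$, which lasts from its arrival time $t_\ell$ until its deadline. The label is *active* while the survival chain runs. When the chain stops, by success or by a planned drop, the label *rests*. The policy may also *close* it. The label's *need* is
$$N_\ell=\begin{cases}R_j(g)+\varepsilon R_j(0)&\text{if active at level }g,\\ \varepsilon R_j(0)&\text{if resting},\\ 0&\text{if closed}.\end{cases}$$
Its initial need is $N^0_\ell=(1+\varepsilon)R_j(0)$. The added $\varepsilon R_j(0)$ ensures that a small expected need implies a small probability of being active.

**The schedule.** For relative age $\tau\in[0,1]$, let
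$$h(\tau)=\min\Big\{H,\ \frac5{(1/2-\tau)_+}\Big\},\qquad B(\tau)=\exp\Big(-\int_0^\tau h\Big),\qquad \beta_\ell(t)=B\Big(\frac{t-t_\ell}{D_j}\Big).$$
Then $B(\tau)=(1-2\tau)^5$ until $h$ reaches $H$, which does not happen before $\tau=1/4$. The product $hB^{1/5}$ equals $10$ until then and decreases afterwards. Consequently
$$B(\tfrac14)=\tfrac1{32},\qquad -B'\ge\tfrac58\ \text{ on }[0,\tfrac14],\qquad -B'\le10B^{4/5},\qquad B(1)\le e^{-H/2}=\varepsilon^2. \tag{4}$$
A label is *young* during the first quarter of its life and *old* afterwards.

**Accounts.** For each $i$ with $\omega_{ij}>0$, the label holds a balance $b_{i\ell}$ that starts at $1$. Smoothing assigns to this account a lag $d\le D_j/8$ and a control $\eta(t)\in[-\frac14,\frac14]$. The balance follows
$$-\dot b_{i\ell}=-\dot\beta_\ell-f_{i\ell}+U_d*f_{i\ell},\qquad f_{i\ell}(t)=\frac{\eta(t)}{D_j}\,\mathbf 1\{0\le t-t_\ell<D_j/8\}. \tag{5}$$
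Thus the control postpones or advances part of the schedule, and the change is reversed evenly over the next $d$ time units.

**Requests.** Define
$$b_\ell=\sum_i\omega_{ij}b_{i\ell},\qquad M_\ell=\frac{N_\ell}{b_\ell},\qquad u_{i\ell}=\alpha_{ij}M_\ell\,(-\dot b_{i\ell}).$$
The label requests that a type-$i$ donor give to it with probability $u_{i\ell}$. Display denies a fraction $\delta_{i\ell}$ of this request and delivers the rest. Internal clocks then close labels at the following rates:
$$\frac1{N_\ell}\sum_i\mu_i\delta_{i\ell}u_{i\ell}\quad\text{if active},\qquad\qquad \frac1{N_\ell}\sum_i\mu_iu_{i\ell}\quad\text{if resting}. \tag{6}$$
A resting label is never displayed. Closing an active label withdraws its project.

Let $\mathcal G$ be generated by all project arrivals, admission coins, and the random marks of Section 4.2.

**Lemma 2 (Pacing).** *The following hold for any nonanticipating controls and denials.*

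*(a) We have $b_{i\ell}\ge\beta_\ell/2$ and $0\le-\dot b_{i\ell}\le-2\dot\beta_\ell$, and $b_{i\ell}=\beta_\ell$ for old labels. Also $M_\ell\le4\hat R_j/\beta_\ell$ and $u_{i\ell}\le32\varepsilon v_{ij}$.*

*(b) Conditional on $\mathcal G$, the processes $M_\ell$ are martingales of finite variation that start at $N^0_\ell$. No two of them jump at the same time.*

### 4.2. Smoothing

Smoothing runs separately for each donor type. Fix $i$, drop it from the notation, and write $\alpha_\ell$, $D_\ell$ and $\hat R_\ell$ for the parameters of label $\ell$. The aim is to keep the total request $\sigma=\sum_\ell u_\ell$ nearly constant.

**Groups.** Let $\Lambda_j=(1+\varepsilon)x_{ij}/\mu_i$ and $\Lambda=\sum_j\Lambda_j\le1+\varepsilon$. Divide $[0,\Lambda)$ into intervals of lengths $\Lambda_j$, in order of decreasing deadline, and let $D(z)$ be the deadline at position $z$. Each label draws an independent uniform *mark* from its type's interval. By (1), labels with marks in $dz$ arrive at rate $dz/(\alpha_\ell N^0_\ell)$.

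Let $K=\max\{0,\lfloor\log_2(\Lambda/\varepsilon)\rfloor\}$. For $k=1,\dots,K$, put
$$p_k=2^{-k}\Lambda\ge\varepsilon,\qquad Z_k=[p_k,2p_k),\qquad d_k=\tfrac18\min_{z\in Z_k}D(z).$$
Labels with marks in $Z_k$ form *group* $k$. They share the lag $d_k$ and a control $\eta_k$. All other labels have control zero.

**The load equation.** Define
$$X=\sum_\ell\alpha_\ell M_\ell(-\dot\beta_\ell),\qquad W_k=\sum_{\ell\in\text{group }k}\frac{\alpha_\ell M_\ell}{D_\ell}\,\mathbf 1\{t-t_\ell<D_\ell/8\},\qquad I_k=\eta_kW_k.$$
Here $X$ is the load without control, and $I_k$ is the rate at which group $k$ postpones load. By Lemma 2(b), the mean of $X$ is
$$\bar X(t)=\sum_j\Lambda_j\big[1-B(\min\{1,t/D_j\})\big]\le\Lambda.$$
Substituting (5) into the requests gives
$$\sigma=\bar X+\xi-\sum_k\big(I_k-U_{d_k}*I_k\big), \tag{7}$$
where the *noise* $\xi$, which the platform observes, is
$$\xi(t)=X(t)-\bar X(t)+\sum_k\sum_{\ell\in\text{group }k}\alpha_\ell\int U_{d_k}(t-r)f_\ell(r)\big[M_\ell(t)-M_\ell(r)\big]\,dr. \tag{8}$$
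The last term accounts for needs that change between a postponement and its reversal.

Let $\xi^L=e_L*\xi$. For $Z\subseteq[0,\Lambda)$, let $\nu_Z(L)=\int_Z\min\{1,D(z)/L\}\,dz$, and write $\nu$ when $Z$ is the whole interval. Let $\sigma^{\rm old}$ be the total request of the old labels. Bars denote unconditional means.

**Lemma 3 (Noise).** *For any nonanticipating controls and denials, and all $t,L\ge0$,*
$$\|\xi^L(t)\|_4^2\le C\varepsilon\big(\nu(L)+\varepsilon\big),\qquad \|W_k(t)-\bar W_k(t)\|_4^2\le C\varepsilon p_k,\qquad \|\sigma^{\rm old}(t)-\bar\sigma^{\rm old}(t)\|_4^2\le C\varepsilon.$$
*These bounds also hold conditional on an admitted arrival of a given type at a given time.*

**Bands.** If $K=0$, there is nothing to control. Otherwise, define
$$\Gamma(L)=\sum_kp_k\min\{1,d_k/L\}.$$
This function is continuous and nonincreasing. It equals $\Gamma(0)\ge\varepsilon$ near $0$ and vanishes at infinity. Let $n^*=\lfloor\log_2(\Gamma(0)/\varepsilon)\rfloor$. For $n=0,\dots,n^*$, choose $L_n>0$ with $\Gamma(L_n)=\Gamma_n:=2^n\varepsilon$, and set $L_{n^*+1}=0$. The amount to be stored in band $n$ is
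$$S_n=L_n\xi^{L_n}-L_{n+1}\xi^{L_{n+1}}.$$
Since $\frac d{dt}(L\xi^L)=\xi-\xi^L$, we have
$$\dot S_n=\xi^{L_{n+1}}-\xi^{L_n},\qquad \xi=\xi^{L_0}+\sum_n\dot S_n. \tag{9}$$

**Controls.** We use one fact from renewal theory (Stone 1965; Asmussen 2003, Chapter VII). The renewal measure $\Psi_1=\sum_{r\ge0}U_1^{*r}$ of the uniform distribution differs from twice Lebesgue measure on $[0,\infty)$ by a signed measure of finite total variation $C_0$. By scaling,
$$\Psi_d:=\sum_{r\ge0}U_d^{*r}=\frac2d\,\mathrm{Leb}+\varsigma_d,\qquad\|\varsigma_d\|_{\rm TV}=C_0. \tag{10}$$

Fix a smooth function $\chi$ with $\chi(y)=y$ on $[-1,1]$, $0\le\chi'\le1$ and $|\chi|\le2$. Let $\gamma=1/(448(4+C_0))$ and $\gamma_n=\gamma2^{-n/4}\Gamma_n$. We truncate each band and divide it among the groups:
$$\tilde S_n=\gamma_nL_n\,\chi\Big(\frac{S_n}{\gamma_nL_n}\Big),\qquad \theta_{kn}=\frac{p_k\min\{1,d_k/L_n\}}{\Gamma_n},\qquad Y_k=\sum_n\theta_{kn}\tilde S_n.$$
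Note that $\sum_k\theta_{kn}=1$. The target rate of postponement for group $k$ is $I_k^*=\Psi_{d_k}*\dot Y_k$, which satisfies
$$I_k^*-U_{d_k}*I_k^*=\dot Y_k. \tag{11}$$
Finally, $\eta_k$ is the point of $[-\frac14,\frac14]$ nearest to $I_k^*/W_k$, and $\eta_k=0$ when $W_k=0$.

**Proposition 1 (The load is flat).** *With these controls, for every $t\ge D_{\max}:=\max_jD_j$,*
$$\mathbb E\,|\sigma(t)-\bar X(t)|\le C\varepsilon,\qquad\mathbb P\big[\sigma^{\rm old}(t)>\tfrac12\big]\le C\varepsilon^2.$$
*These bounds also hold conditional on an admitted arrival of a given type at a given time.*

### 4.3. Display

Display first rations the requests made to donor type $i$. If $\sigma_i^{\rm old}>1/2$, it denies all of them. Otherwise it grants the old requests in full, and scales the young ones by the largest common factor, at most $1$, that keeps the total at most $1-32\varepsilon$. Whenever scaling is needed, the young requests sum to at least $\frac12-32\varepsilon\ge\frac14$. Therefore
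$$\delta_{i\ell}\le\mathbf 1\{\sigma_i^{\rm old}>\tfrac12\}+4\,(\sigma_i-1+32\varepsilon)_+\,\mathbf 1\{\ell\text{ is young}\}. \tag{12}$$

By Lemma 2(a), the granted requests of the active labels satisfy the next lemma with $\vartheta=32\varepsilon$.

**Lemma 4 (Exact display).** *Let $\vartheta>0$. Suppose that finitely many live projects $\ell$, of types $j(\ell)$, have numbers $0\le u_\ell\le\vartheta v_{ij(\ell)}$ with $\sum_\ell u_\ell\le1-\vartheta$. Then some random assortment makes a type-$i$ donor give to each $\ell$ with probability exactly $u_\ell$.*

Under logit choice, the assortments can be taken nested and written in closed form (Gallego et al. 2015).

### 4.4. Algorithmic framework: End-to-End

**Initialization.** From the plan, compute $c_j$, $R_j$, $\omega_{ij}$ and $\varepsilon$. Form the groups and bands of each donor type; there are $O(\log(1/\varepsilon))$ of each.

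**Online dynamics.**

1. *Project arrival.* Admit a type-$j$ project with probability $c_j(0)$, open its accounts and draw its marks.
2. *Between arrivals.* Update the controls and balances, and run the clocks (6).
3. *Donor arrival.* Ration the requests and draw an assortment as in Lemma 4. If the donor gives, advance the chosen project's survival chain.
4. *Deadline.* Remove the label.

This defines the policy uniquely. Between jumps, the controls depend on their own past only through time integrals. The dependence is locally Lipschitz, because $b_\ell\ge\varepsilon^2/2$ and each $W_k$ is either zero or bounded away from zero. Picard iteration thus gives a unique solution. Each label has bounded jump rates, so there is no explosion.

### 4.5. The guarantee

**Theorem 1 (Slack suffices).** *There is an absolute constant $C$ with the following property. Take any market of Section 2 and any plan, with slacks $s$ and $s'$. Under Curate-Smooth, a project admitted at any given time $t\ge D_{\max}$ runs its survival chain to the end before its deadline with probability at least $1-C\varepsilon(s,s')$. Consequently, a type-$j$ project arriving at such a time is funded with probability at least*
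$$\rho_j-C\,c_j(0)\Big(\frac1s+\frac{\log(2+s')}{s'}\Big).$$

For a committed plan $c_j(0)=\rho_j$, so the guarantee is multiplicative.

**Corollary 1 (Competitive ratio).** *If progress never hurts, then for all $s,s'>0$ an online policy earns at least $(1-C\varepsilon(s,s'))\,\mathrm{OPT}(s,s')$. If the last constraint of (2) does not lower the optimum, this policy is $(1-C\varepsilon(s,s'))$-competitive against every clairvoyant policy.*

In Example 1, the loss is $O(\log s/s)$ for every graph and every $d$. The next statement needs no hypothesis about a plan.

**Corollary 2 (Time substitutes for foresight).** *Suppose that progress never hurts and that donors choose among individual projects by logit with fixed weights $v_{ij}$. Suppose that, with deadlines $D_j/r$, some clairvoyant policy funds a long-run fraction $\rho_j\ge\underline\rho>0$ of each type $j$. Then, with deadlines $D_j$, an online policy funds a long-run fraction at least*
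$$\Big(1-C\,\frac{\log(2+r\underline\rho)}{r\underline\rho}\Big)\rho_j$$
*of each type $j$.*

**Corollary 3 (Thick markets).** *In AN's model, under their assumptions and their large-market scaling by $\kappa$, an online policy funds every type at a $1-O(1/\kappa)$ fraction of its rate in their fluid optimum, with or without fairness floors.*

By Proposition 2 of AN, this order is optimal.

### 4.6. The upper bound

**Theorem 2 (Both terms are necessary).** *Let $s\ge1$ and $s'\in[2,\infty]$. Consider one project type and one donor type with $G=1$, $\lambda=\mu$ and $\mu D=s$. Donors choose among individual projects by logit with weight $v=s'/s$; if $s'=\infty$, they always give when shown a project. The plan that funds every project has slacks $s$ and $s'$. Every clairvoyant policy funds a long-run fraction of at most*
$$1-\frac1{34}\Big(\frac1s+\frac{\log(2+s')}{s'}\Big).$$

The reason for the logarithm is that a displayed project is chosen only $v$ times as often as donors leave. The platform cannot give the unluckiest projects enough chances without losing many donors.

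The logarithm also appears inside AN's model. Take $v=1$ and $s\ge64$, and divide the projects into $J$ equally likely types under their type-level logit. Their fluid value is $\mu J/(J+1)$. Each of their policies can be imitated in the market above, so the proof of Theorem 2 gives a relative loss of at least $\log s/(12s)-1/J$. Thus the logarithm can be removed for a fixed set of types, but not uniformly over sets of types.

One might hope to replace the odds by a weaker condition, namely that the plan display each project for only a small part of its life. This is not possible.

**Proposition 2 (General choice models).** *For every $s\ge1$ and $\delta>0$, there is an instance of AN's model with ranking-based choice and $G_j=1$ that has the following properties. Their fluid program has a solution of value $1$ that shows each type $j$ to only a $\lambda_jD_j/s$ fraction of the donors. Every clairvoyant policy earns at most $\delta$.*

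## 5. Concluding remarks

A crowdfunding platform does not need many identical projects or many identical donors in order to follow its fluid plan. It needs a plan in which each project takes a small share of the donors it can reach. The worst-case loss is then of order $1/s+\log(2+s')/s'$, whatever the network and however varied the deadlines.

The result has limits. Slack is a property of a plan, and a market whose good plans all have little slack gains little from Theorem 1. The constant $C$ is far too large to certify performance at the scale of AN's calibration, and we have not tested the policy numerically or analyzed its discretization in time. We also assume known, stationary arrival rates and gift sizes that do not depend on the donor.

A natural next question concerns choice models with zero worst-case odds, such as nested logit and Markov chain choice. Theorem 1 is silent about them, and Proposition 2 shows that any answer must use their structure.

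## References

Akbarpour M, Li S, Oveis Gharan S (2020) Thickness and information in dynamic matching markets. *Journal of Political Economy* 128(3):783–815.

Alaei S (2014) Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43(2):930–972.

Aminian MR, Niazadeh R (2026) Fundraising for education: Optimizing crowdfunding platforms. Working paper, University of Chicago.

Aminian MR, Niazadeh R, Nuti P (2026) Stationary online contention resolution schemes. arXiv:2603.21532.

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6):1661–1669.

Aouad A, Sarıtaç Ö (2022) Dynamic stochastic matching under limited time. *Operations Research* 70(4):2349–2383.

Arnosti N, Niazadeh R, Nuti P, Simon F (2026) Dynamic matching with abandonment: Optimal guarantees via static priority policies. arXiv:2610.12991.

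Asmussen S (2003) *Applied Probability and Queues*, 2nd ed. (Springer).

Aveklouris A, DeValve L, Stock M, Ward A (2025) Matching impatient and heterogeneous demand and supply. *Operations Research* 73(3):1637–1658.

Azar Y, Kalp-Shaltiel I, Lucier B, Menache I, Naor J, Yaniv J (2015) Truthful online scheduling with commitments. arXiv:1507.00773.

Barooah P, Bušić A, Meyn S (2015) Spectral decomposition of demand-side flexibility for reliable ancillary services in a smart grid. *Proc. 48th Hawaii International Conference on System Sciences*.

Bäumler J, Bullinger M, Kober S, Zhu D (2022) Superiority of instantaneous decisions in thin dynamic matching markets. arXiv:2206.10287.

Collina N, Immorlica N, Leyton-Brown K, Lucier B, Newman N (2020) Dynamic weighted matching with heterogeneous arrival and departure rates. arXiv:2012.00689.

Feng Y, Niazadeh R, Saberi A (2024) Near-optimal Bayesian online assortment of reusable resources. *Operations Research* 72(5):1861–1873.

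Gallego G, Ratliff R, Shebalov S (2015) A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* 63(1):212–232.

He S, Wei Y, Xu J (2026) Longest-queue policies in dynamic matching with abandonments. arXiv:2611.01431.

Kakimura N, Zhu D (2021) Dynamic bipartite matching market with arrivals and departures. arXiv:2110.10824.

Lucier B, Menache I, Naor J, Yaniv J (2013) Efficient online scheduling for deadline-sensitive jobs. *Proc. SPAA*, 305–314.

Madjidian D, Roozbehani M, Dahleh MA (2016) Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies. arXiv:1611.03765.

Nakahira Y, Ferragut A, Wierman A (2020) Minimal-variance distributed deadline scheduling. arXiv:2004.12280.

Stone C (1965) On moment generating functions and renewal theory. *Annals of Mathematical Statistics* 36(4):1298–1301.

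Sun S, Lin Y (2026) Online stochastic allocation with increasing returns. arXiv:2609.34121.

Yellott JI (1977) The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15(2):109–144.

## EC.1. Further related work

**Dynamic matching.** In high-volume markets with a fixed set of types, Aveklouris et al. (2025) prove asymptotic optimality. He et al. (2026) obtain a loss inversely proportional to the volume under a general position condition, with a constant that depends on the number of types. For arbitrary markets with exponential patience, Collina et al. (2020) and Aouad and Sarıtaç (2022) give constant factors, and Arnosti et al. (2026) establish the tight ratio $1/2$ against an omniscient benchmark. Losses that vanish with the number of compatible partners are known when compatibility is homogeneous and random (Akbarpour et al. 2020, Kakimura and Zhu 2021, Bäumler et al. 2022). Our bound also vanishes, but it holds on arbitrary networks and for projects that need many matches.

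**Online allocation and assortment.** Feng et al. (2024) and Aminian et al. (2026) obtain losses that decay like the inverse square root of capacity, up to logarithms. Sun and Lin (2026) study increasing returns with an uncertain number of customers, where the best ratio for general rewards deteriorates with the number of products.

**Scheduling.** Deadline slack is a standard parameter in adversarial scheduling, where it yields constant competitive ratios (Lucier et al. 2013, Azar et al. 2015). Nakahira et al. (2020) minimize load variance among schedulers that use only each job's own state.

**Borrowed ideas.** The survival chain, and the device of keeping a label after its project has left, come from AN. Dividing a request by the remaining balance is in the spirit of Alaei's (2014) division by an availability probability. Treating deferrable demand as storage (Madjidian et al. 2016) and assigning frequency bands to different loads (Barooah et al. 2015) are ideas from power systems. The proof of Theorem 2 uses the exponential-race representation of logit choice (Yellott 1977). Proposition 2 uses geometrically scaled rankings, as in Aouad et al. (2018).

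## EC.2. Deferred proofs

**Proof of Lemma 1.** Let $\Phi(g)$ be $R_j$ minus the expected number of gifts needed from level $g$ by a project that is never dropped. Then $\Phi\ge0$, $\Phi(0)=0$ and $\Phi(G_j)=R_j$. Each gift raises $\Phi$ by one in expectation. Under any plan, the expected number of gifts per arrival therefore equals the expected final value of $\Phi$, which is at least $\rho_jR_j$.

So we may admit a fraction $\rho_j$, never drop a project afterwards, and scale the $x_{ij}$ down. For a committed plan, $\hat R_j=R_j$ and $a_{ij}=x_{ij}/(\lambda_j\rho_j\mu_iD_j)$, which gives (2). □

**Proof of Lemma 2.** (a) Integrating (5) gives
$$b_{i\ell}(t)-\beta_\ell(t)=\int_{t-d}^tf_{i\ell}(r)\Big(1-\frac{t-r}d\Big)dr.$$
This vanishes from age $D_j/4$ on, and its absolute value is at most $d/(8D_j)\le1/64$. For young labels, $\beta_\ell\ge1/32$, and (4) gives
$$|f_{i\ell}-U_d*f_{i\ell}|\le\frac1{2D_j}\le-\dot\beta_\ell.$$
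The bounds on $b_{i\ell}$ follow. Since $N_\ell\le2\hat R_j$, we get $M_\ell\le4\hat R_j/\beta_\ell$. Since $-\dot\beta_\ell\le H\beta_\ell/D_j$, (3) gives $u_{i\ell}\le8Ha_{ij}\le32\varepsilon v_{ij}$.

(b) Donor arrivals and the randomness of choices, payments, later continuation coins and clocks are independent of $\mathcal G$. Conditioning on $\mathcal G$ therefore leaves all jump intensities unchanged.

A gift lowers an active label's need by one in expectation, and gifts arrive at rate $\sum_i\mu_i(1-\delta_{i\ell})u_{i\ell}$. A closure lowers the need by $N_\ell$ and occurs at the rate (6). Hence, whether the label is active or resting, its need has drift
$$-\sum_i\mu_iu_{i\ell}=N_\ell\,\frac{\dot b_\ell}{b_\ell}.$$
The balance $b_\ell$ is absolutely continuous, so $M_\ell=N_\ell/b_\ell$ has zero drift. It is bounded, and hence a martingale. Each donor or clock affects at most one label, so there are no common jumps. □

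**Proof of Lemma 3.** We extend $M_\ell$ and $\beta_\ell$ as constants after the deadline.

*Step 1: a common form.* Each of $\xi$, $W_k-\bar W_k$ and $\sigma^{\rm old}-\bar\sigma^{\rm old}$ can be written at time $t$ as $F_0+F_1$, where
$$F_0=\sum_\ell\alpha_\ell g^0_\ell(t)N^0_\ell-(\text{its unconditional mean}),\qquad F_1=\sum_\ell\alpha_\ell\int_{(t_\ell,t]}g_\ell(t,r)\,dM_\ell(r).$$
The sums run over labels with marks in a set $Z$, which is $Z_k$ for $W_k$ and $[0,\Lambda)$ otherwise. The coefficient $g^0_\ell(t)$ depends only on the label's mark and age, and $g_\ell(t,\cdot)$ is predictable. Moreover,
$$|g^0_\ell(t)|\le16\pi_\ell,\qquad|g_\ell(t,r)|\le16\pi_\ell\,\beta_\ell(r)^{4/5}, \tag{13}$$
with $\pi_\ell=U_{D_\ell}(t-t_\ell)$. We check this term by term.

- For $X$ and $\sigma^{\rm old}$, both coefficients equal $-\dot\beta_\ell(t)$ or zero. By (4), $-\dot\beta_\ell(t)\le10\beta_\ell(r)^{4/5}/D_\ell$ for $r\le t$.
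- For $W_k$, both equal $1/D_\ell$ or zero. They vanish for old labels, and young labels have $\beta_\ell^{4/5}\ge1/16$.
- The last term of (8) adds $\int_{t_\ell}^rU_{d_k}(t-r')f_\ell(r')\,dr'$ to $g_\ell(t,r)$. This is predictable in $r$, is at most $1/(4D_\ell)$ in absolute value, and vanishes if the label is old at time $t$.

By Fubini's theorem, $\xi^L$ has the same form, and (13) holds with $\pi_\ell=(e_L*U_{D_\ell})(t-t_\ell)$. We take $L=0$ for the other two processes. It now suffices to prove
$$\mathbb E(F_0+F_1)^4\le C(\bar V+\varepsilon^2)^2,\qquad\text{where }\bar V=\varepsilon\nu_Z(L). \tag{14}$$

*Step 2: the arrivals.* The function $e_L*U_{D_\ell}$ is a probability density bounded by $1/\max\{L,D_\ell\}$. By (3), $\alpha_\ell\pi_\ell\hat R_\ell\le\varepsilon$. Put
$$V_\ell=(\alpha_\ell\pi_\ell)^2\hat R_\ell N^0_\ell\le2\varepsilon^2.$$
Labels with marks in $dz$ arrive at rate $dz/(\alpha_\ell N^0_\ell)$, so
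$$\mathbb E\sum_\ell V_\ell\le\int_Z\frac{\varepsilon D(z)}{\max\{L,D(z)\}}\,dz=\bar V,\qquad\mathbb E\Big(\sum_\ell V_\ell\Big)^2\le\bar V^2+2\varepsilon^2\bar V. \tag{15}$$
The variable $F_0$ is a centered Poisson sum. Each term is at most $32\varepsilon$ in absolute value, and its square is at most $CV_\ell$. The second and fourth cumulants of $F_0$ are therefore at most $C\bar V$ and $C\varepsilon^2\bar V$. This gives $\mathbb EF_0^4\le C(\bar V+\varepsilon^2)^2$.

*Step 3: the martingales.* In this step all expectations are conditional on $\mathcal G$. Write $[M_\ell]$ for quadratic variation. There are no common jumps, so the Burkholder–Davis–Gundy inequality and (13) give
$$\mathbb EF_1^4\le C\,\mathbb E\Big(\sum_\ell Q_\ell\Big)^2,\qquad Q_\ell=(\alpha_\ell\pi_\ell)^2\int\beta_\ell^{8/5}\,d[M_\ell].$$
For $y\in(0,1]$, let $M_{\ell,y}$ be $M_\ell$ stopped at the last time in its life at which $\beta_\ell\ge y$. This time is fixed given $\mathcal G$. Then
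$$Q_\ell=(\alpha_\ell\pi_\ell)^2\int_0^1[M_{\ell,y}]_\infty\;\tfrac85\,y^{3/5}\,dy,\qquad 0\le M_{\ell,y}\le\bar M_{\ell,y}:=\frac{4\hat R_\ell}y.$$

The process $[M_{\ell,y}]+M_{\ell,y}(\bar M_{\ell,y}-M_{\ell,y})$ is a square-integrable martingale. It dominates $[M_{\ell,y}]$ and starts below $\bar M_{\ell,y}N^0_\ell$. For different labels, these martingales have finite variation and no common jumps, so their product is a martingale. Hence, for $\ell\ne\ell'$,
$$\mathbb E\big([M_{\ell,y}]_\infty[M_{\ell',y'}]_\infty\big)\le\bar M_{\ell,y}N^0_\ell\;\bar M_{\ell',y'}N^0_{\ell'}.$$
Since $y^{-2/5}$ is integrable on $(0,1]$, it follows that $\mathbb E\,Q_\ell Q_{\ell'}\le CV_\ell V_{\ell'}$.

For a single label, the Burkholder–Davis–Gundy and Doob inequalities give
$$\mathbb E[M_{\ell,y}]_\infty^2\le C\,\mathbb E\big(M_{\ell,y}(\infty)-N^0_\ell\big)^4\le C\bar M_{\ell,y}^3N^0_\ell.$$
Since $y^{-9/10}$ is integrable, Minkowski's inequality yields
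$$\mathbb EQ_\ell^2\le C(\alpha_\ell\pi_\ell)^4\hat R_\ell^3N^0_\ell\le C\varepsilon^2V_\ell.$$
Thus $\mathbb EF_1^4\le C\big(\sum_\ell V_\ell\big)^2+C\varepsilon^2\sum_\ell V_\ell$. Averaging over $\mathcal G$ and using (15) proves (14).

*Step 4: conditioning on an arrival.* This adds one label to an otherwise unchanged Poisson process. It changes $F_0$ by at most $32\varepsilon$ and $\sum_\ell V_\ell$ by at most $2\varepsilon^2$. Step 3 holds for any configuration of arrivals. So (14) remains true. □

**Proof of Proposition 1.** The mean request of the old labels is at most $\Lambda B(1/4)\le1/16$. Lemma 3 and Markov's inequality for the fourth moment give the second claim.

If $K=0$, then $\Lambda<2\varepsilon$ and $\sigma-\bar X=\xi$, so Lemma 3 also gives the first claim. Assume $K\ge1$.

*Step 1: noise is controlled by $\Gamma$.* For $k<K$, the set $Z_{k+1}$ lies to the left of $Z_k$. Hence $D(z)\le8d_{k+1}$ on $Z_k$, and
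$$\nu_{Z_k}(L)\le16\,p_{k+1}\min\{1,d_{k+1}/L\}.$$
The remaining interval $[0,2p_K)$ has length less than $4\varepsilon$. Therefore
$$\nu(L)\le16\Gamma(L)+4\varepsilon. \tag{16}$$

*Step 2: truncation costs little.* Let
$$\zeta_n=|\xi^{L_n}|+|\xi^{L_{n+1}}|,\qquad O_n=\zeta_n\mathbf 1\{\zeta_n>\gamma_n\}.$$
Both $\Gamma(L_n)$ and $\Gamma(L_{n+1})$ are at most $2\Gamma_n$. By Lemma 3 and (16), $\mathbb E\zeta_n^4\le C\varepsilon^2\Gamma_n^2$. So, at all times,
$$\mathbb EO_n\le\gamma_n^{-3}\,\mathbb E\zeta_n^4\le C\varepsilon\,2^{-n/4}. \tag{17}$$
We have $|S_n|\le L_n\zeta_n$ and $|\dot S_n|\le\zeta_n$. In particular, the truncation is inactive when $\zeta_n\le\gamma_n$. It follows that
$$\Big|\tfrac d{dt}(S_n-\tilde S_n)\Big|\le O_n,\qquad\Big|\tfrac d{dt}\tilde S_n\Big|\le\gamma_n+O_n,\qquad|\tilde S_n|\le2\gamma_nL_n. \tag{18}$$

*Step 3: the groups can follow their targets.* Since $Y_k(0)=0$, (10) gives
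$$I_k^*=\frac{2Y_k}{d_k}+\varsigma_{d_k}*\dot Y_k.$$
By the definition of $\theta_{kn}$, both $\theta_{kn}\gamma_n$ and $\theta_{kn}\gamma_nL_n/d_k$ are at most $\gamma2^{-n/4}p_k$. Using (18) and $\sum_n2^{-n/4}<7$,
$$|I_k^*|\le7(4+C_0)\gamma p_k+\sum_n\theta_{kn}\,|\varsigma_{d_k}|*O_n=\frac{p_k}{64}+\sum_n\theta_{kn}\,|\varsigma_{d_k}|*O_n.$$
Let $E_k=I_k^*-I_k$. By the choice of $\eta_k$,
$$|E_k|=\Big(|I_k^*|-\frac{W_k}4\Big)_+\le p_k\mathbf 1\Big\{W_k<\frac{p_k}{16}\Big\}+\sum_n\theta_{kn}\,|\varsigma_{d_k}|*O_n.$$
For $t\ge D_{\max}/8$ we have $\bar W_k=p_k/8$, so Lemma 3 bounds the probability of the indicated event by $C\varepsilon^2/p_k^2$. Now use (17), the identity $\sum_k\theta_{kn}=1$, and $\sum_k1/p_k\le2/\varepsilon$. We obtain
$$\sum_k\ \sup_{t\ge D_{\max}/8}\mathbb E|E_k(t)|\le C\sum_k\frac{\varepsilon^2}{p_k}+C\varepsilon\sum_n2^{-n/4}\le C\varepsilon. \tag{19}$$

*Step 4: conclusion.* Combining (7), (9) and (11) with $\sum_kY_k=\sum_n\tilde S_n$ gives
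$$\sigma-\bar X=\xi^{L_0}+\sum_n\tfrac d{dt}(S_n-\tilde S_n)+\sum_k\big(E_k-U_{d_k}*E_k\big).$$
Each of the three terms has expected absolute value at most $C\varepsilon$. For the first, use Lemma 3, (16) and $\Gamma(L_0)=\varepsilon$. For the second, use (17) and (18). For the third, use (19) and $d_k\le D_{\max}/8$.

Lemma 3 was the only probabilistic input, so the argument also applies conditional on an arrival. □

**Proof of Lemma 4.** Display each $\ell$ independently with probability $z_\ell$. Let $y_\ell(z)$ and $y_\varnothing(z)$ be the resulting choice probabilities, which are polynomials in $z$. By Brouwer's theorem, the map that projects $z+u-y(z)$ onto the unit cube has a fixed point $z$.

If $y_\ell>u_\ell$ there, then $z_\ell=0$ and so $y_\ell=0$, a contradiction. Hence $y\le u$, and $y_\varnothing\ge\vartheta$.

If $y_\ell<u_\ell$, then $z_\ell=1$, so $\ell$ is always displayed. Averaging Definition 1 over the assortment gives $y_\ell\ge v_{ij(\ell)}\,y_\varnothing\ge u_\ell$, again a contradiction. Thus $y=u$. □

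The assortment distribution solves a finite linear system, so it can be selected measurably.

**Proof of Theorem 1.** Condition on a type-$j$ project $\ell$ being admitted at time $t_\ell\ge D_{\max}$. It can fail to finish its chain in two ways.

*It is closed while active.* By (6) and Lemma 2(a), the rate of this event at relative age $\tau$ is
$$\sum_i\omega_{ij}\delta_{i\ell}\,\frac{-\dot b_{i\ell}}{b_\ell}\le\frac{4h(\tau)}{D_j}\sum_i\omega_{ij}\delta_{i\ell}.$$
Since $\bar X_i\le1+\varepsilon$, we have $(\sigma_i-1+32\varepsilon)_+\le|\sigma_i-\bar X_i|+33\varepsilon$. Proposition 1 and (12) therefore bound $\mathbb E\delta_{i\ell}$ by $C\varepsilon$ while the label is young, and by $C\varepsilon^2$ while it is old. The weights $\omega_{ij}$ sum to one, so the probability of closure while active is at most
$$C\varepsilon\int_0^{1/4}h+C\varepsilon^2\int_{1/4}^1h\ \le\ C\varepsilon\log32+C\varepsilon^2H\ \le\ C\varepsilon.$$

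*It is still active at its deadline.* At that time $b_\ell=B(1)\le\varepsilon^2$. The martingale property gives $\mathbb EN_\ell\le\varepsilon^2(1+\varepsilon)R_j(0)$. An active label has $N_\ell\ge\varepsilon R_j(0)$, so this event has probability at most $2\varepsilon$.

This proves the first claim. For the second, sample in advance, hidden from the policy, the project's payment and continuation coin at each level. The resulting path ends in success with probability $\rho_j/c_j(0)$. Outside the two events above, the project follows this path to its end in time. Multiplying by the admission probability $c_j(0)$ completes the proof. □

**Proof of Corollary 1.** Apply Theorem 1 to an optimal solution of (2). It has $c_j(0)=\rho_j$, and $\varepsilon$ is nonincreasing in both slacks. By Lemma 1, the optimum without the last constraint of (2) is the optimum of (P), which bounds every clairvoyant policy. □

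**Proof of Corollary 2.** Take a subsequential limit of the clairvoyant policy's expected gift rates. This is a plan with success probabilities $\rho_j$.

A project meets $\mu_iD_j/r$ donors of type $i$ on average, and each gives to it with probability at most $\min\{1,v_{ij}\}$. Hence
$$x_{ij}\le\lambda_j\mu_iD_j\min\{1,v_{ij}\}/r.$$
By Lemma 1, there is a committed plan with the same $\rho_j$ that satisfies (2) for the deadlines $D_j$, with $s=s'=r\underline\rho$. Apply Theorem 1 to it. □

**Proof of Corollary 3.** Take AN's scaled fluid optimum and discard the types with $\rho_j=0$. Let $\bar y_j$ be its gift rate for type $j$. By their Lemma 4 and downward closure, the platform can deliver any vector of type-level gift rates below $\bar y$. By choosing at random which project represents each type, it can divide a type's rate among its projects in any proportions.

The platform can therefore emulate a market that has, for each $j$, one donor type of rate $\bar y_j$ who gives only to type $j$ and has infinite odds. In that market the plan has $s'=\infty$ and $s\ge\min_j\bar y_jD_j/G_j$, which is proportional to $\kappa$. Theorem 1 gives success probabilities at least $\rho_j-C/s$, and the $\rho_j$ do not depend on $\kappa$. □

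**Proof of Theorem 2.** Here $a_{11}=1/s$, so the slacks are as stated. Let $\Delta$ be the long-run unfunded fraction under a given clairvoyant policy.

Proposition 2 of AN states that if every donor gives to the project she is shown, then every policy, even offline, leaves a fraction at least $1/(1+\mu D)$ unfunded. A policy in their market can simulate logit choice, so
$$\Delta\ge\frac1{1+s}\ge\frac1{2s}. \tag{20}$$
This settles the case $s'=\infty$.

Otherwise, let $m=s/\sqrt{s'}$, and note that $\log(2+s')\le2\log s'\le2\sqrt{s'}$. If $m<8$, then $\varepsilon\le17/s$ and (20) suffices. Assume $m\ge8$.

We realize the choices as follows. Give each project a hidden exponential threshold of rate $v$. When a donor is shown $A$, draw a fresh exponential variable of rate $1$ for the option of leaving. Let $T$ be the minimum of this variable and the thresholds in $A$. The minimizer is the donor's choice, and $T$ is subtracted from every threshold in $A$. By memorylessness, this is logit choice. Moreover, the conditional mean of $T$ is $1/(1+v|A|)$, which is the probability that the donor leaves.

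Set
$$k=\frac{\log s'}{2v}=m\,\frac{\log\sqrt{s'}}{\sqrt{s'}}\le\frac m2.$$
Consider the projects that arrive in $[nD,(n+1)D)$. Let $F_n$ be the number that fail, and $P_n$ the number whose initial threshold exceeds $k$. Then $P_n$ is Poisson with mean $se^{-vk}=m$. Let $\Theta_n$ be the sum of $T$ over the donors who arrive in $[nD,(n+2)D)$.

If $\Theta_n\le k$, all $P_n$ of those projects fail. Hence $\Theta_n+F_n\ge\min\{k,P_n\}$. Chebyshev's inequality gives $\mathbb P[P_n\ge m/2]\ge1-4/m\ge1/2$, so
$$\mathbb E[\Theta_n+F_n]\ge k/2.$$
Since $\lambda=\mu$ and $G=1$, the long-run fraction of donors who leave equals the fraction of projects that fail. Each donor is counted in at most two of the $\Theta_n$. Averaging over $n$ gives $3s\Delta\ge k/2$, that is,
$$\Delta\ge\frac{\log s'}{12s'}\ge\frac{\log(2+s')}{24s'}.$$
Together with (20), this gives $\Delta\ge\varepsilon/26$. □

**Proof of Proposition 2.** Take $k\ge2$ classes of $n$ project types each, and one donor type of rate $1$. A type $j$ in class $a\in\{1,\dots,k\}$ has
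$$w_j=k^a,\qquad\lambda_j=\frac{k^{-a-1}}n,\qquad D_j=\frac s{k\lambda_j}.$$
With probability $k^{-a}/n$, a donor has this $j$ as her *target*. Her ranking then lists all types in classes below $a$, in increasing order of class, followed by $j$ and nothing else. The remaining donors never give.

Consider the fluid solution that shows each class, alone, to a $1/k$ fraction of the donors. It supplies each type with gifts at rate at least $\lambda_j$, so it can fund every project and has value $1$. It shows type $j$ to a fraction $1/k=\lambda_jD_j/s$ of the donors.

Now take any assortment, and let $a$ be the lowest class in it. Donors with a target in a lower class leave. Those with a target in class $a$ give only if that target is shown. Those with a target in a higher class give to class $a$. The expected value from one donor is therefore at most
$$\frac{P_a}n+k^a\sum_{a'>a}k^{-a'}\le\frac{\max_aP_a}n+\frac1{k-1},$$
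where $P_a$ counts the class-$a$ arrivals whose deadlines have not passed. Each $P_a$ is Poisson with mean at most $ns/k$, under any policy. Bounding the largest deviation from the mean by the root of the summed variances gives $\mathbb E\max_aP_a\le ns/k+\sqrt{ns}$.

Every policy thus earns at most $s/k+\sqrt{s/n}+1/(k-1)$, which is below $\delta$ for large $k$ and $n$. □
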